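# A Short Proof of the Rate of Convergence of the Quadratic Form Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linton and Tang (2022) established rates of convergence, in three relative norms, for the quadratic form estimator of a Kronecker product covariance matrix and for its inverse. We give a short, self-contained proof of their theorem. It uses one moment bound for a quadratic form, one exact factorisation of the estimator and a geometric series, and it delivers the six assertions together. The argument needs only four moments, improves both terms of the rate by logarithmic factors, and weakens the condition $\log^3 n/T\to0$ to $\log^2 n/T\to0$. The limiting distributions of the Lagrange multiplier (LM) and Wald statistics follow with no assumption on the $\ell_1$ norm of the precision matrix.

*Some key words:* Covariance matrix; Kronecker product; Partial trace; Relative error; Wald test

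## 1 Introduction

A covariance matrix whose dimension $n$ is large relative to the sample size $T$ is hard to estimate unless it has some structure. For multiway data a natural structure is the Kronecker product model
$$
\Sigma=\sigma^2\times\Sigma_1\otimes\cdots\otimes\Sigma_v. \tag{1.1}
$$
Here $0<\sigma^2<\infty$ is a fixed scalar, $\Sigma_h$ is an $n_h\times n_h$ covariance matrix with trace $n_h\ge2$, and $n=n_1\cdots n_v$. We study the case in which the sub-matrices have bounded dimensions and their number $v\ge2$ grows.

Hafner, Linton, and Tang (2020) estimated this model through the matrix logarithm, under conditions that include $n/T\to0$. Linton and Tang (2022), LT hereafter, introduced the *quadratic form* estimator $\tilde\Sigma$, which is built from partial traces of the sample covariance matrix. Their main result, Theorem 4.1, says that if $\log^3n/T\to0$, then the relative errors of $\tilde\Sigma$ and $\tilde\Sigma^{-1}$ in the Frobenius, $\ell_1$ and spectral norms are all
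$$
O_p\left(\sqrt{\frac{\log^3 n}{n^{2-\beta_1}T}}\right)+O_p\left(\frac{\log^2 n}{T}\right), \tag{1.2}
$$
where $\beta_1$ measures cross-sectional dependence.

The closest later work concerns mean-zero normal data. McCormack and Hoff (2023) studied the efficiency of the same estimator and its relative Frobenius norm consistency as the sub-matrices grow. Franks, Oliveira, Ramachandran, and Walter (2026) and He and Cheng (2026) obtained finite sample bounds for the maximum likelihood estimator by geodesic convexity. We know of no proof of all six assertions under LT's assumptions other than the original one.

In this article we prove the theorem by studying the ratio $R=\tilde\Sigma\Sigma^{-1}$. This ratio is exactly a product of $2v-1$ factors of the form $(I+G)^{\pm1}$, and so is its inverse. All six relative errors are therefore controlled by one random variable, the *sum* of the norms of the perturbations $G$. The expectation of a sum can be bounded term by term, and each term requires only a variance calculation in which the Kronecker structure plays no part. No maximal or exponential inequality is needed, and inverses need no separate treatment.

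Several ingredients come from earlier work. Separating out the sample mean and comparing variances with those of a normal vector are steps in LT's proof. The description (2.1) of the partial trace is standard in quantum information (Nielsen and Chuang (2000)). It is used by Franks et al. (2026), who also measure estimation error through a ratio of matrices. The normalisation in (3.1) appears, for $v=2$, in equation (16) of McCormack and Hoff (2023). The matrix inequalities are all classical. Our contribution is the way these are combined.

Sections 2 and 3 recall the model and the estimator. Section 4 states the rate of convergence and compares the two proofs. Section 5 treats the test statistics, and Section 6 concludes. The whole proof of the main theorem is in Section A.1. Section B records two classical results needed only for the tests.

### 1.1 Notation

For a real matrix $A=(a_{i,j})$, write $\|A\|_F:=(\sum_{i,j}a_{i,j}^2)^{1/2}$ and $\|A\|_1:=\sum_{i,j}|a_{i,j}|$. Let $\|A\|_{\ell_p}$ be the operator norm induced by the vector $\ell_p$ norm. For $p=1,2,\infty$ this is the maximum absolute column sum, the spectral norm and the maximum absolute row sum, respectively. Put
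$$
\|A\|_\star:=\|A\|_{\ell_1}\vee\|A\|_{\ell_2}\vee\|A\|_{\ell_\infty},
$$
where $a\vee b:=\max(a,b)$. This norm is submultiplicative and invariant under transposition, and $\|I\|_\star=1$.

The $i$th standard basis vector is $e_i$. For an $n_h\times n_h$ matrix $A$, define the $n\times n$ matrix
$$
A^{[h]}:=I_{n_1\cdots n_{h-1}}\otimes A\otimes I_{n_{h+1}\cdots n_v}.
$$
Limits are taken as $n,T\to\infty$ jointly. An *absolute* constant depends on neither $n$ nor $T$.

## 2 The Model and Identification

Let $y_1,\dots,y_T$ be $n$-dimensional random vectors with common mean $\mu$ and common covariance matrix $\Sigma$ of the form (1.1). The $h$th *partial trace* of an $n\times n$ matrix $A$ is the $n_h\times n_h$ matrix with entries
$$
[\mathrm{PTR}_h(A)]_{i,j}:=\operatorname{tr}\big((e_je_i^\intercal)^{[h]}A\big). \tag{2.1}
$$
This is the sum of those entries of $A$ whose row and column multi-indices equal $i$ and $j$ in position $h$ and agree elsewhere. LT obtain the same matrix by moving position $h$ to the front and taking traces of blocks.

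Since $\sum_i(e_ie_i^\intercal)^{[h]}=I_n$, we have $\operatorname{tr}\mathrm{PTR}_h(A)=\operatorname{tr}A$. Since the trace is multiplicative over Kronecker products, the parameters are identified by
$$
\sigma^2=\frac{\operatorname{tr}\Sigma}{n},\qquad \Sigma_h=\frac{n_h}{\operatorname{tr}\Sigma}\,\mathrm{PTR}_h(\Sigma). \tag{2.2}
$$

## 3 Estimation

Let $\bar y$ be the sample mean and $M_T:=T^{-1}\sum_{t=1}^T(y_t-\bar y)(y_t-\bar y)^\intercal$. LT's estimator substitutes $M_T$ for $\Sigma$ in (2.2):
$$
\hat\sigma^2:=\frac{\operatorname{tr}M_T}{n},\qquad
\tilde\Sigma_h:=\frac{n_h}{\operatorname{tr}M_T}\,\mathrm{PTR}_h(M_T),\qquad
\tilde\Sigma:=\hat\sigma^2\times\tilde\Sigma_1\otimes\cdots\otimes\tilde\Sigma_v. \tag{3.1}
$$
When $\mu$ is known, one may put $\mu$ in place of $\bar y$ in $M_T$. We denote the resulting estimator by $\tilde\Sigma_\mu$.

## 4 The Rate of Convergence

We work under the following assumptions.

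**Assumption 4.1.**

(i) *The vectors $y_1,\dots,y_T$ are independent and have finite fourth moments.*

(ii) *Let $z\sim N(0,\Sigma)$. There is an absolute constant $C>0$ such that, for every $t$ and entry by entry,*
$$
\operatorname{var}\big((y_t-\mu)\otimes(y_t-\mu)\big)\le C\operatorname{var}(z\otimes z).
$$

These are parts (i) and (iii) of LT's Assumption 4.1. Their part (ii), a bound on moments of every order, is not needed.

**Assumption 4.2.** *There are absolute positive constants $N$ and $\lambda$ such that $n_h\le N$ and $\lambda_{\min}(\Sigma_h)\ge\lambda$ for $h=1,\dots,v$.*

This is LT's Assumption 4.2 with the constants named. They describe the $n_h$ as fixed, and use this in the sense of a uniform bound; see the proof of their Lemma 4.1(ii). The extreme eigenvalues of $\Sigma$ itself may tend to zero or infinity.

**Assumption 4.3.** *For some $0\le\beta_1\le2$, $\|\Sigma\|_F^2=O(n^{\beta_1})$.*

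LT's Assumption 4.3 asks in addition that $n^{-\beta_1}\|\Sigma\|_F^2$ converge. Define
$$
r_{n,T}:=\sqrt{\frac{\log^2 n}{n^{2-\beta_1}T}}+\frac{\log n}{T}.
$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold and let $r_{n,T}\to0$, as is the case when $\log^2n/T\to0$. Then $\tilde\Sigma$ is well defined and invertible with probability tending to one. If $\|\cdot\|$ is any of $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\ell_2}$, then*
$$
\frac{\|\tilde\Sigma-\Sigma\|}{\|\Sigma\|}=O_p(r_{n,T}),\qquad
\frac{\|\tilde\Sigma^{-1}-\Sigma^{-1}\|}{\|\Sigma^{-1}\|}=O_p(r_{n,T}).
$$
*The same holds for $\tilde\Sigma_\mu$, with the term $\log n/T$ deleted from $r_{n,T}$.*

The hypotheses are implied by LT's. The two terms of $r_{n,T}$ are smaller than those of (1.2) by the factors $\sqrt{\log n}$ and $\log n$. Hence the theorem contains all six parts of their Theorem 4.1.

Table 1 shows what becomes of each stage of the original argument.

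| Task | LT's proof (their numbering) | Present proof |
|---|---|---|
| Variance of a partial trace | Locate and sum entries of an $n^2\times n^2$ matrix, using commutation matrices | The single line (A.2) |
| Unknown mean | Bernstein's inequality and a maximum over $n$ coordinates (Lemma B.1, Theorem B.2, Corollary B.1) | $\mathbb E\Vert\bar y-\mu\Vert_2^2=\operatorname{tr}\Sigma/T$ |
| Growing number of sub-matrices | A union bound and a ten-part auxiliary theorem (Theorem A.1) | Linearity of expectation |
| Normalising, inverting and multiplying | Bounds for ratios, an inverse perturbation lemma (Lemma B.4), and a telescoping sum to be repeated for each assertion | The factorisation (A.3) and one product inequality |

*Table 1: The two proofs compared.*

The logarithmic gains arise because the two maxima, over coordinates and over sub-matrices, are no longer taken.

## 5 Test Statistics

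For testing $H_0:\mu=\mu_0$, LT proposed
$$
LM_{n,T}:=T(\bar y-\mu_0)^\intercal\tilde\Sigma_{\mu_0}^{-1}(\bar y-\mu_0),\qquad
W_{n,T}:=T(\bar y-\mu_0)^\intercal\tilde\Sigma^{-1}(\bar y-\mu_0).
$$
A bound on $\Sigma\tilde\Sigma^{-1}-I_n$ controls the relative error of every quadratic form in $\tilde\Sigma^{-1}$. The limit theory for these statistics therefore needs little further work.

**Theorem 5.1.** *Let Assumptions 4.1–4.3 hold, and let $\Sigma=LL^\intercal$ be the Cholesky decomposition. Suppose also that*

(a) *$n^{\beta_1-1}\log^2n/T\to0$;*

(b) *for each $t$, the vector $x_t:=L^{-1}(y_t-\mu)$ has independent coordinates, and $\max_{t,i}\mathbb E|x_{t,i}|^{4+2\delta}=O(1)$ for some $\delta>0$.*

*Then under $H_0$,*
$$
\frac{LM_{n,T}-n}{\sqrt{2n}}\xrightarrow{d}N(0,1).
$$
*Suppose further that $\sqrt n\log n/T\to0$. If $\mu=\mu_0+\theta/\sqrt T$ with $n^{-1}\sum_{i=1}^n|(L^{-1}\theta)_i|^{2+\delta}=O(1)$, which includes the null $\theta=0$, then*
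$$
\frac{W_{n,T}-n-\theta^\intercal\Sigma^{-1}\theta}{\sqrt{2n+4\theta^\intercal\Sigma^{-1}\theta}}\xrightarrow{d}N(0,1).
$$

LT's Theorems 5.1 and 5.2 assume $\|\Sigma^{-1}\|_1=O(n^{\beta_2})$ and $n^{2\beta_2+\beta_1-3}\log^5n/T\to0$. For the Wald statistic they also assume $n^{\beta_2-1/2}\log^3n/T\to0$. Since
$$
\|\Sigma^{-1}\|_1\ge\operatorname{tr}\Sigma^{-1}\ge n^2/\operatorname{tr}\Sigma=n/\sigma^2,
$$
necessarily $\beta_2\ge1$. Their conditions thus imply ours, and Theorem 5.1 contains both results.

## 6 Concluding Remarks

The rate of the quadratic form estimator follows from a first moment bound on the summed errors of its factors. Working with $\tilde\Sigma\Sigma^{-1}$ lets one inequality serve for the covariance matrix, the precision matrix and the test statistics. We have not tried to optimise the constants, and we do not claim that $r_{n,T}$ is the best possible rate.

## A Appendix

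### A.1 Proof of Theorem 4.1

The proof uses two short lemmas, one deterministic and one probabilistic.

#### A.1.1 Lemma A.1

**Lemma A.1.** *For square matrices $A$ and $X$ of suitable dimensions:*

(i) $\|A^{[h]}\|_\star=\|A\|_\star\le\|A\|_1$.

(ii) *If $\|\cdot\|$ is any of $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\ell_2}$, then $\|AX\|\vee\|XA\|\le\|A\|_\star\|X\|$.*

*Proof.* For part (i), a simultaneous permutation of rows and columns makes $A^{[h]}$ block diagonal with every block equal to $A$. This gives the equality. The inequality follows from $A=\sum_{i,j}a_{i,j}e_ie_j^\intercal$ and $\|e_ie_j^\intercal\|_\star=1$.

For part (ii), the bound on $\|AX\|_{\ell_2}$ is submultiplicativity. For the other two norms, apply $\|Ax\|_p\le\|A\|_{\ell_p}\|x\|_p$ to each column $x$ of $X$, with $p=2$ or $p=1$. Transposing gives the bounds on $XA$. ∎

#### A.1.2 Lemma A.2

Put
$$
\epsilon:=\sqrt{\frac{2C}{T}}\,\frac{\|\Sigma\|_F}{\operatorname{tr}\Sigma}+\frac1T.
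$$

**Lemma A.2.** *Let Assumption 4.1 hold. If $B$ is a non-random $n\times n$ matrix with non-negative entries and $\|B\|_{\ell_2}\le1$, then*
$$
\mathbb E\big|\operatorname{tr}\big(B(M_T-\Sigma)\big)\big|\le\epsilon\operatorname{tr}\Sigma .
$$

*Proof.* Replacing $B$ by $(B+B^\intercal)/2$ preserves the hypotheses and the left side, so let $B$ be symmetric. With $u_t:=y_t-\mu$ and $\bar u:=\bar y-\mu$,
$$
\operatorname{tr}\big(B(M_T-\Sigma)\big)=\frac1T\sum_{t=1}^T\big(u_t^\intercal Bu_t-\mathbb E\,u_t^\intercal Bu_t\big)-\bar u^\intercal B\bar u. \tag{A.1}
$$
By independence, $\mathbb E|\bar u^\intercal B\bar u|\le\mathbb E\|\bar u\|_2^2=\operatorname{tr}\Sigma/T$.

Next, $\operatorname{var}(u_t^\intercal Bu_t)=(\operatorname{vec}B)^\intercal\operatorname{var}(u_t\otimes u_t)\operatorname{vec}B$. The entries of $\operatorname{vec}B$ are non-negative, so Assumption 4.1(ii) gives
$$
\operatorname{var}(u_t^\intercal Bu_t)\le C\operatorname{var}(z^\intercal Bz)=2C\operatorname{tr}(B\Sigma B\Sigma)\le2C\|B\Sigma\|_F^2\le2C\|\Sigma\|_F^2. \tag{A.2}
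$$
The equality holds because $z^\intercal Bz$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. The step after it is the Cauchy–Schwarz inequality. The average in (A.1) therefore has standard deviation, and hence mean absolute value, at most $\sqrt{2C/T}\,\|\Sigma\|_F$. ∎

#### A.1.3 Proof of Theorem 4.1

*Step 1: the total perturbation.* Define
$$
f:=\frac{\operatorname{tr}(M_T-\Sigma)}{\operatorname{tr}\Sigma},\qquad
F_h:=\frac{n_h}{\operatorname{tr}\Sigma}\,\mathrm{PTR}_h(M_T-\Sigma)\,\Sigma_h^{-1},\qquad
\Delta:=(v-1)|f|+\sum_{h=1}^v\|F_h\|_\star .
$$
Lemma A.2 with $B=I_n$ gives $\mathbb E|f|\le\epsilon$. With $B=(e_je_i^\intercal)^{[h]}$, it shows that each entry of $\mathrm{PTR}_h(M_T-\Sigma)/\operatorname{tr}\Sigma$ has mean absolute value at most $\epsilon$.

The entries of $\Sigma_h^{-1}$ are at most $1/\lambda$ in absolute value. Each entry of $F_h$ thus has mean absolute value at most $N^2\epsilon/\lambda$, and $\mathbb E\|F_h\|_\star\le\mathbb E\|F_h\|_1\le N^4\epsilon/\lambda$. Using $v\le\log_2n$, $\operatorname{tr}\Sigma=\sigma^2n$ and Assumption 4.3, we obtain
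$$
\mathbb E\Delta\le(1+N^4/\lambda)\,v\epsilon=O(r_{n,T}).
$$
By Markov's inequality, $\Delta=O_p(r_{n,T})$ and $\mathbb P(\Delta\le1/2)\to1$. The rest of the proof is deterministic and takes place on the event $\{\Delta\le1/2\}$.

*Step 2: the factorisation.* We have $\operatorname{tr}M_T=(1+f)\operatorname{tr}\Sigma>0$, so $\tilde\Sigma$ is well defined. By (2.2) and (3.1),
$$
\hat\sigma^2=(1+f)\sigma^2,\qquad\tilde\Sigma_h=(1+f)^{-1}(I_{n_h}+F_h)\Sigma_h.
$$
The mixed product rule for Kronecker products now gives
$$
\tilde\Sigma=R\Sigma,\qquad R:=(I_n+fI_n)^{-(v-1)}\prod_{h=1}^v\big(I_n+F_h^{[h]}\big). \tag{A.3}
$$
Thus $R$ is a product of $2v-1$ factors $(I_n+G_k)^{\pm1}$. By Lemma A.1(i), the numbers $g_k:=\|G_k\|_\star$ sum to $\Delta$.

*Step 3: the geometric series.* Since $g_k<1$, the inverse $(I_n+G_k)^{-1}=\sum_{m\ge0}(-G_k)^m$ exists. So $R$ and $\tilde\Sigma$ are invertible, and $R^{-1}$ is a product of the same kind with the exponents negated.

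For either exponent, $(I_n+G_k)^{\pm1}=I_n+H_k$ with $1+\|H_k\|_\star\le\sum_{m\ge0}g_k^m=(1-g_k)^{-1}$. Multiply out $\prod_k(I_n+H_k)$, cancel $I_n$ and take norms. Because $\prod_k(1-g_k)\ge1-\sum_kg_k$, the result is
$$
\|R^{\pm1}-I_n\|_\star\le\prod_k\frac1{1-g_k}-1\le\frac1{1-\Delta}-1\le2\Delta. \tag{A.4}
$$
Finally,
$$
\tilde\Sigma-\Sigma=(R-I_n)\Sigma,\qquad\tilde\Sigma^{-1}-\Sigma^{-1}=\Sigma^{-1}(R^{-1}-I_n).
$$
By Lemma A.1(ii) and (A.4), each of the six relative errors is at most $2\Delta=O_p(r_{n,T})$.

For $\tilde\Sigma_\mu$, the last term of (A.1) is absent. The term $1/T$ then drops out of $\epsilon$, and nothing else changes. ∎

### A.2 Proof of Theorem 5.1

We begin with the Wald statistic, for which the hypotheses give $\sqrt n\,r_{n,T}\to0$. Put
$$
\xi:=\frac1{\sqrt T}\sum_{t=1}^Tx_t,\qquad b:=L^{-1}\theta,\qquad Q:=\|\xi+b\|_2^2,\qquad D:=L^\intercal\tilde\Sigma^{-1}L-I_n.
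$$
Then $W_{n,T}-Q=(\xi+b)^\intercal D(\xi+b)$.

The matrix $D$ is symmetric, and $LDL^{-1}=R^{-1}-I_n$. Hence $\|D\|_{\ell_2}$ equals the spectral radius of $R^{-1}-I_n$, which is $O_p(r_{n,T})$ by (A.4). By Jensen's inequality and the condition on $\theta$, we have $\|b\|_2^2=\theta^\intercal\Sigma^{-1}\theta=O(n)$, so $\mathbb EQ=n+\|b\|_2^2=O(n)$. Therefore
$$
|W_{n,T}-Q|\le\|D\|_{\ell_2}\,Q=O_p(n\,r_{n,T})=o_p(\sqrt n). \tag{A.5}
$$

It remains to find the limit of $Q$. Write
$$
Q-n-\|b\|_2^2=\sum_{i=1}^nY_i,\qquad Y_i:=\xi_i^2-1+2b_i\xi_i.
$$
By (b) and Assumption 4.1(i), the $Y_i$ are independent with mean zero. Uniformly in $i$,
$$
\mathbb E\xi_i^3=T^{-3/2}\sum_t\mathbb Ex_{t,i}^3=O(T^{-1/2}),\qquad
\mathbb E\xi_i^4=3+T^{-2}\sum_t(\mathbb Ex_{t,i}^4-3)=3+O(T^{-1}).
$$
It follows that, again uniformly in $i$,
$$
\operatorname{var}Y_i=\mathbb E\xi_i^4-1+4b_i\mathbb E\xi_i^3+4b_i^2=(2+4b_i^2)\big(1+O(T^{-1/2})\big).
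$$
So $s^2:=\sum_i\operatorname{var}Y_i=(2n+4\|b\|_2^2)(1+o(1))$.

Lemma B.1 gives $\max_i\mathbb E|\xi_i|^{4+2\delta}=O(1)$, whence
$$
\sum_i\mathbb E|Y_i|^{2+\delta}=O\Big(n+\sum_i|b_i|^{2+\delta}\Big)=O(n)=o(s^{2+\delta}).
$$
By Lemma B.2, $s^{-1}\sum_iY_i\xrightarrow{d}N(0,1)$. Together with (A.5), this proves the claim for $W_{n,T}$.

For $LM_{n,T}$ under $H_0$, take $b=0$ and replace $\tilde\Sigma$ by $\tilde\Sigma_{\mu_0}$. The term $\log n/T$ is then absent from $r_{n,T}$, so (a) alone gives (A.5). ∎

## B Auxiliary Lemmas

The following classical results are used only in Section A.2.

**Lemma B.1.** *For each $p\ge2$ there is a constant $c_p$ such that any independent mean-zero random variables $X_1,\dots,X_T$ satisfy*
$$
\mathbb E\Big|\frac1{\sqrt T}\sum_{t=1}^TX_t\Big|^p\le\frac{c_p}{T}\sum_{t=1}^T\mathbb E|X_t|^p.
$$

*Proof.* The Marcinkiewicz–Zygmund inequality (Chow and Teicher (1997), Section 10.3) bounds the left side by $c_p\mathbb E(T^{-1}\sum_tX_t^2)^{p/2}$. Now apply Jensen's inequality. ∎

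**Lemma B.2 (Lyapounov).** *Consider a triangular array whose rows $Y_1,\dots,Y_n$ consist of independent mean-zero random variables, with $s^2:=\sum_i\operatorname{var}Y_i>0$. If $s^{-2-\delta}\sum_i\mathbb E|Y_i|^{2+\delta}\to0$ for some $\delta>0$, then $s^{-1}\sum_iY_i\xrightarrow{d}N(0,1)$.*

*Proof.* This is Theorem 27.3 of Billingsley (1995). For a joint limit, apply it along every sequence of pairs $(n,T)$ tending to infinity. ∎
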